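# Which coefficients can be found in polynomial time? Sharp worst-case bounds from iterated Forward-Lasso shrinkage and the randomized exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward-Lasso adaptive shrinkage (FLASH) can improve on the Lasso when the regression coefficients differ in size. We determine how much any efficient method can gain in this way. Suppose that the predictors have unit norm, the smallest sparse eigenvalue of order $m$ is at least $\phi$, the number of nonzero coefficients is a small fraction of $m$, and the error vector has norm at most $\nu$. Call the $i$ smallest nonzero coefficients *masked* if their sum of squares $Q_i$ and sum of absolute values $L_i$ satisfy $\phi Q_i\le\nu^2+L_i^2/m$. The following statements hold up to a small relative change in $\phi$. An iterated modification of block FLASH runs in polynomial time and misses no more variables than can be masked. Unless the whole signal is masked, its squared error is at most the largest masked sum of squares plus one further squared coefficient. Under the randomized exponential time hypothesis, for fixed $\phi$ and large $m$, both bounds are optimal among polynomial-time methods in the worst case over designs and errors, provided that the masked coefficients are numerous and none dominates. The threshold for including every signal variable is optimal without this proviso. Neither the Lasso nor Forward Selection attains it in general.

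## 1. Introduction

Suppose that we observe
$$Y=X\beta+\varepsilon, \tag{1}$$
where $X$ is an $n\times p$ matrix, $p$ may be much larger than $n$, and only $S$ coefficients are nonzero. Two standard ways of finding them are the Lasso [Tibshirani (1996)], which shrinks the coefficients while it searches, and Forward Selection, which does not.

Radchenko and James (2011) proposed FLASH, which adjusts the shrinkage during the search. Their theorem concerns block FLASH. This method runs the Lasso, removes the penalty from the selected variables, and runs the Lasso again. It tolerates larger pairwise correlations than the Lasso when some nonzero coefficients exceed others by a factor of order $\sqrt S$. The gain is possible because, without noise, the success of the Lasso depends only on the signs of $\beta$, whereas unshrinking exploits the magnitudes.

This raises three questions. How much can be gained from a given list of magnitudes? How much shrinkage should each stage use? And could some other computationally feasible method gain more?

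We answer them for designs described by a sparse eigenvalue. Suppose that the predictors have unit norm, every $m$ of them have a Gram matrix with eigenvalues at least $\phi$, and $\|\varepsilon\|\le\nu$. Let $a_1\le\dots\le a_S$ be the magnitudes of the nonzero coefficients, and write $L_i=\sum_{j\le i}a_j$ and $Q_i=\sum_{j\le i}a_j^2$. We say that $i\in\{0,\dots,S\}$ is *masked at level* $\psi$ if
$$\psi\,Q_i\le\nu^2+\frac{L_i^2}{m}. \tag{2}$$
Let $I(\psi)$ be the largest such $i$.

Assume that $S/m$ is small, and ignore small relative changes in $\phi$. We show that an iterated modification of block FLASH misses at most $I(\phi)$ signal variables. If $I(\phi)<S$, its squared error is below $Q_{I(\phi)+1}$. Its shrinkage rule is explicit and does not use $\phi$, $\nu$ or the magnitudes.

Conversely, assume the randomized exponential time hypothesis, fix $\phi$ and let $m$ be large. If $I(\phi)\ge1$, no polynomial-time method can guarantee a bounded-size model containing all the signal variables. If the masked coefficients are numerous and none dominates, every such method can be forced to miss all of them. The first term on the right-hand side of (2) is the statistical cost of noise. The second is the cost of computation, and it disappears for exhaustive search.

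Several ingredients are known. Repeatedly removing the penalty from large coefficients is the basis of iterative support detection [Wang and Yin (2010)], whose authors left a global recovery guarantee open. It also underlies multi-stage convex relaxation [Zhang (2010)] and alternating minimization for the trimmed Lasso [Bertsimas, Copenhaver and Mazumder (2017); Amir, Basri and Nadler (2021)]. Khajehnejad et al. (2010) showed that one reweighting step helps on Gaussian designs for suitable amplitude distributions. We pass from sparse eigenvalues to $L_1$ norms by Maurey's sampling argument [Pisier (1981)], as did Oliveira (2016) and Lecué and Mendelson (2017). The ratio $L_i^2/Q_i$ is the numerical sparsity of Lopes (2013), applied to the smallest coefficients.

On the computational side, Zhang, Wainwright and Jordan (2014) and Foster, Karloff and Thaler (2015) proved worst-case gaps for estimators with sparse output. Gupte, Vafa and Vaikuntanathan (2024) obtained hardness from lattice problems. Kelner et al. (2024) and Buhai, Ding and Tiegel (2024) gave evidence based on a hidden sparse near-dependence among the predictors, a mechanism that we also use. Under a small-set expansion hypothesis, Lin, Mirrokni and Woodruff (2026) showed that the size of a well-fitting model must grow almost linearly in the restricted condition number. These results concern orders of magnitude. Ours identifies the leading constant, together with its dependence on the individual coefficients and on the noise.

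In Section 2 we examine the Lasso and Forward Selection, then present the method and its guarantees. Section 3 gives the matching lower bound, Section 4 works through examples, and Section 5 discusses limitations. The proofs are in the Appendices.

## 2. Methodology

Throughout, $\|X_j\|=1$, $p\ge m$, and $K$ indexes the nonzero coefficients. We write $b_A$ for the vector that agrees with $b$ on $A$ and is zero elsewhere. The smallest sparse eigenvalue of order $m$ is
$$\phi_m(X)=\min\{\|Xv\|^2:\ \|v\|=1,\ v\text{ has at most }m\text{ nonzero entries}\}.$$
An *instance* with parameters $(a,\nu,m,\phi)$ is a triple $(X,Y,\beta)$, of any dimensions, in which $\phi_m(X)\ge\phi>0$, the nonzero coefficients have magnitudes $a$, and $\|Y-X\beta\|\le\nu$. Running times refer to rational $X$ and $Y$ and are measured against their bit length.

### 2.1. Limits of the Lasso and Forward Selection

When $\nu=0$, we have $I(\psi)=0$ exactly when $m\psi>S^*$, where
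$$S^*=\max_{1\le i\le S}L_i^2/Q_i .$$
Always $S^*\le S$, and $S^*$ can stay bounded as $S$ grows. In contrast, both standard methods can fail when $m\phi$ is of order $S$, whatever the magnitudes.

**Claim 1.** *For any $S\ge2$ nonzero coefficients and any $m\ge2S$, there is a design with $m\phi_m(X)\ge(1-2/\sqrt m)S$ on which no Lasso solution has the correct signed support. When $\varepsilon=0$, the exact fit of smallest $L_1$ norm omits a signal variable.*

By Forward Selection we mean the version that adds the variable most correlated with the least squares residual. It breaks ties by lowest index and stops when all correlations vanish.

**Claim 2.** *For any $S\ge2$ nonzero coefficients, there are arbitrarily large $m$ and designs with $m\phi_m(X)\ge S/200$ on which Forward Selection never selects one of the signal variables, even when $\varepsilon=0$.*

### 2.2. An iterated shrinkage methodology

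Fix an integer $k<m/2$, put $m'=m-2k$, and let $\lambda_0\ge0$. For a set $A$ of unpenalized variables, define
$$F_A(b)=\|Y-Xb\|^2+\frac{\|b_{A^c}\|_1^2}{m'}+2\lambda_0\|b_{A^c}\|_1 .$$
*Iterated FLASH* is the following procedure, with ties broken arbitrarily.

1. Minimize $F_\varnothing$, and let $A$ index the $k$ coefficients largest in absolute value.
2. *Lasso stage.* Compute a minimizer $b$ of $F_A$.
3. *Forward step.* Let $A'$ index the $k$ largest $|b_j|$, and put $d=\|b_{A'}\|_1-\|b_A\|_1$.
4. If $d^2\le F_A(b)/(kn)$, return the model $A$ and the estimate $\hat\beta=b_A$. Otherwise set $A\leftarrow A'$ and go to step 2.

This differs from block FLASH in that the Forward step is repeated and unshrinks only the $k$ largest coefficients. A variable can therefore regain its penalty.

### 2.3. Choice of tuning parameters

A minimizer of $F_A$ also minimizes $\frac12\|Y-Xb\|^2+\lambda\|b_{A^c}\|_1$ at the value
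$$\lambda=\lambda_0+\|b_{A^c}\|_1/m'. \tag{3}$$
Thus each stage follows a Lasso path until (3) holds. We take $\lambda_0=0$ except in Corollary 1.

Given a tolerance $\xi\in(0,1)$, we assume
$$1\le S\le\xi^3m/300 \tag{4}$$
and use any integer $k$ with $64S/\xi^2\le k\le\xi m/4$. The choice $k=\lfloor\xi m/4\rfloor$ is always allowed, so the method needs only $m$ and $\xi$.

### 2.4. Theoretical guarantees

**Theorem 1.** *Assume (4) and take $\lambda_0=0$. Iterated FLASH runs in polynomial time. On every instance, the set $T=K\setminus A$ of missed variables satisfies*
$$(1-\xi)\phi\,\|\hat\beta-\beta\|^2\le\nu^2+\frac{\|\beta_T\|_1^2}{m}. \tag{5}$$
*Consequently, with $i=I((1-\xi)\phi)$, at most $i$ signal variables are missed. If $i<S$, then $\|\hat\beta-\beta\|^2<Q_{i+1}$.*

The second part follows because $\|\beta_T\|\le\|\hat\beta-\beta\|$, so (5) restricts which sets can be missed. In particular, $\hat\beta=\beta$ when $\nu=0$ and $(1-\xi)m\phi>S^*$. No bound on the largest sparse eigenvalue and no gap between the coefficients is required.

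For independent errors, $\|\varepsilon\|$ grows like $\sqrt n$. A positive $\lambda_0$ removes this dependence.

**Corollary 1.** *Assume (4), $\phi_m(X)\ge\phi$ and $S^*\le(1-2\xi)m\phi$. Let the errors be independent $N(0,\sigma^2)$, and take $k=\lceil64S/\xi^2\rceil$ and $\lambda_0=5\sigma\sqrt{k\log p}$. If $a_1>3\lambda_0/(\xi\phi)$, then the $S$ entries of $\hat\beta$ largest in absolute value give the correct signed support, with probability tending to one as $p\to\infty$.*

For fixed $\xi$ and $\phi$, the requirement on $a_1$ has order $\sigma\sqrt{S\log p}$, as in Radchenko and James (2011). Their assumption on the design concerns pairwise correlations, so neither result contains the other.

## 3. A lower bound for all efficient methods

The *randomized exponential time hypothesis* (rETH) states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$.

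A *selector* returns a set of variables whose size has a bound independent of $n$ and $p$. An *estimator* returns any vector in $\mathbb R^p$. Both may be randomized and may know $(a,\nu,m,\phi)$.

**Theorem 2.** *Assume rETH, and fix $\phi,\xi\in(0,1)$ and $\kappa,C\ge1$. There is an $m_0$ such that the following holds for all $m\ge m_0$, all $\nu\ge0$ and all rational magnitudes $a$ satisfying (4). Consider methods whose running time is at most a constant times the $C$th power of the input length.*

*(a) Suppose that $i\ge1$ is masked at level $(1+\xi)\phi$ and*
$$a_i^2\le\kappa\,Q_i/m. \tag{6}$$
*Every selector has an instance on which it misses at least $i$ signal variables with probability at least $1-\xi$. Every estimator has an instance on which $\|\hat\beta-\beta\|^2\ge(1-\xi)Q_i$ with probability at least $1-\xi$.*

*(b) Suppose only that $I((1+\xi)\phi)\ge1$. Every selector has an instance on which it misses a signal variable with probability at least $1-\xi$.*

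The bound $m_0$ must depend on $C$, because exhaustive search takes polynomial time when $m$ is fixed. Any single polynomial-time method has a fixed exponent, so it is covered for all large $m$.

Up to the factors $1\pm\xi$, Theorems 1 and 2(b) show that all signal variables can be included in polynomial time if and only if
$$\phi\sum_{j\le i}a_j^2>\nu^2+\frac1m\Big(\sum_{j\le i}a_j\Big)^2\qquad\text{for }i=1,\dots,S.$$
When this fails, $I(\phi)<S$ and (6) holds, the two theorems also agree on the number of false negatives and on the squared error. Condition (6) says that the masked coefficients number at least a fixed fraction of $m$ and that none dominates.

The term $L_i^2/m$ is purely computational. We show in Appendix A that a best subset estimator satisfies (5) without its last term.

## 4. Examples

*Separated coefficients.* Suppose that the magnitudes take two values, with frequencies $q_1$ and $q_2$. As the ratio of the values grows, $S^*$ tends to $\max(q_1,q_2)S$. If instead $a_j=2^j$, then $S^*<3$ for every $S$. For large $S$ and $m$, iterated FLASH then recovers $\beta$ exactly from noiseless data on the designs of both Claims 1 and 2.

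*Gaussian coefficients.* The linear regression simulations of Radchenko and James (2011) use normal coefficients. Let the nonzero coefficients be standard normal, fix a small value of $S/m$, and let $S\to\infty$ with $m\phi=\gamma S$ and $\nu^2=s\phi S$. For $Z\sim N(0,1)$, condition (2) for the coefficients below a cutoff $t$ becomes
$$E[Z^2;|Z|\le t]\le s+\gamma^{-1}\big(E[|Z|;|Z|\le t]\big)^2 .$$
Condition (6) holds, with a suitable $\kappa$, at every fixed $t>0$. The numerical values below ignore the factors $1\pm\xi$.

Without noise, $S^*/S$ tends to about $0.648$. Iterated FLASH is exact for $\gamma$ above this value, while the Lasso can fail for every $\gamma<1$. For $\gamma<2/\pi\approx0.637$, every polynomial-time selector can, under rETH, be made to miss nearly all the signal variables.

With $\gamma=1$ and $s=0.1$, the largest masked cutoff is $t\approx1$. The best worst-case squared error in polynomial time is then about $0.2S$, whereas best subset selection achieves $0.1S$.

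## 5. Discussion

Radchenko and James (2011) argued that shrinkage should be adjusted during the search, and that unequal coefficients make this worthwhile. In the setting studied here, alternating Lasso stages with Forward steps, using rule (3), obtains all of the benefit available to a polynomial-time method.

The result has several limitations. It concerns a modification of FLASH rather than the original path. It is sharp as $S/m$ becomes small, and the computational term matters only when $\phi$ is at most of order $S/m$. Optimality is in the worst case over designs and norm-bounded errors, so we claim no sharp constant for independent errors or for a particular random design. Finally, the lower bound is conditional on rETH, and the value of $m_0$ given by the proof is very large.

## Appendix A: Proofs of Theorem 1 and Corollary 1

Notation introduced in an appendix is local to it.

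**Running time.** Minimizing $F_A$ is a convex quadratic program. For rational data it can be solved exactly in polynomial time, and its optimal value has polynomial bit length, uniformly in $A$ [Kozlov, Tarasov and Khachiyan (1979)]. If the procedure does not stop, then
$$F_{A'}(b)\le F_A(b)-d^2/m'\le\big(1-1/(knm)\big)F_A(b).$$
The first value is at most $\|Y\|^2$, and a zero value forces a stop. Hence the number of stages is polynomial.

**A general inequality.** Suppose that $\nu$ and $\lambda_0$ satisfy
$$\|\varepsilon\|^2\le n\nu^2,\qquad\langle\varepsilon,Xh\rangle\le\nu\|Xh\|+\lambda_0\|h_{B^c}\|_1 \tag{7}$$
for all $h$ and all $|B|\le2k$. This holds with $\lambda_0=0$ when $\|\varepsilon\|\le\nu$.

At the final stage, put $h=b-\beta$, $B=A\cup K$, $x=\|b_{A^c}\|_1$, $L=\|\beta_T\|_1$ and
$$M=\nu^2+2\lambda_0L+L^2/m'.$$
Note that $|B|\le2k$ and $\|h_{B^c}\|_1\le x$.

For $s\in[0,1]$, the penalized part of $b-sh$ has $L_1$ norm at most $x+s(L-x)$. Comparing $F_A(b-sh)$ with $F_A(b)$ and letting $s\downarrow0$ gives
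$$\|Xh\|^2\le\langle\varepsilon,Xh\rangle+(\lambda_0+x/m')(L-x)\le\nu\|Xh\|+\lambda_0L+x(L-x)/m'.$$
Using $2\nu\|Xh\|\le\nu^2+\|Xh\|^2$ and $2xL\le x^2+L^2$, we obtain
$$\|Xh\|^2+x^2/m'\le M. \tag{8}$$

Next we apply Maurey's argument. Let $w$ be the average of $m'$ independent vectors, each equal to $\|h_{B^c}\|_1\operatorname{sign}(h_j)e_j$ with probability $|h_j|/\|h_{B^c}\|_1$, for $j\notin B$. Take $w=0$ if $h_{B^c}=0$. Then $h_B+w$ has mean $h$ and at most $m$ nonzero entries. Since the columns have unit norm, (8) yields
$$\phi\|h_B\|^2\le E\|X(h_B+w)\|^2\le\|Xh\|^2+\|h_{B^c}\|_1^2/m'\le M. \tag{9}$$

It remains to bound $b_T$. The set $A\setminus K$ has $k-S+|T|$ elements. Let $\pi$ be a bijection from $T$ to the $|T|$ elements of $A\setminus K$ with the smallest $|b_j|$. Since $b=h$ on $A\setminus K$,
$$\|b_{\pi(T)}\|^2\le\frac{|T|}{k-S+|T|}\|h_B\|^2\le\frac Sk\|h_B\|^2 .$$
Exchanging $\pi(j)$ for $j$ whenever $|b_j|>|b_{\pi(j)}|$ gives another set of size $k$. Therefore $\sum_{j\in T}(|b_j|-|b_{\pi(j)}|)_+\le d$, and so $\|b_T\|\le\|b_{\pi(T)}\|+d$.

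Also $F_A(b)\le F_A(\beta)\le nM$, so the stopping rule gives $d^2\le M/k$. Since $\hat\beta-\beta=h_B-b_T$ and $\phi\le1$, (9) implies
$$\|\hat\beta-\beta\|\le\big(1+2\sqrt{S/k}\big)\sqrt{M/\phi}.$$
By the choice of $k$, both $(1+2\sqrt{S/k})^2$ and $m/m'$ are at most $(1-\xi/2)^{-1}$. Hence
$$(1-\xi)\phi\|\beta_T\|^2\le(1-\xi)\phi\|\hat\beta-\beta\|^2\le\nu^2+2\lambda_0L+L^2/m. \tag{10}$$
With $\lambda_0=0$ this is (5).

**The missed variables.** Extend $L_s$ and $Q_s$ to real $s\in[0,S]$ by linear interpolation, and choose $s$ with $L_s=L$. Then $s\ge|T|$. Moreover $Q_s\le\|\beta_T\|^2$. Indeed, among weights $w_j\in[0,1]$ with $\sum w_ja_j=L$, the sum $\sum w_ja_j^2$ is minimized by filling the smallest $a_j$ first.

Put $\psi=(1-\xi)\phi$ and $G(u)=\psi Q_u-L_u^2/m-\nu^2$. By (10), $G(s)\le0$. The function $G$ is concave between consecutive integers and positive at $i+1,\dots,S$, so $s<i+1$. Hence $|T|\le i$. If $i<S$, then
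$$\psi\|\hat\beta-\beta\|^2\le\nu^2+L_{i+1}^2/m<\psi Q_{i+1}.\qquad\square$$

**Proof of Corollary 1.** Put $\nu=\lambda_0$, and let $P_J$ project onto the span of the columns in $J$. We use the bound $P(\chi^2_f>2f+3u)\le e^{-u}$ [Laurent and Massart (2000)] with $u=4k\log p$. With probability at least $1-p^{-k}$, it gives $\|P_J\varepsilon\|\le\nu$ for all $|J|\le2k+1$. Now
$$\langle\varepsilon,Xh\rangle=\langle P_B\varepsilon,Xh\rangle+\langle(I-P_B)\varepsilon,Xh_{B^c}\rangle,$$
and $|X_j^T(I-P_B)\varepsilon|\le\|P_{B\cup\{j\}}\varepsilon\|$. This gives the second part of (7). The first part holds with probability tending to one by Markov's inequality.

The concavity argument above, applied to $S^*Q_u-L_u^2$, shows that $L^2\le S^*\|\beta_T\|^2$. If $T$ were nonempty, (10) would give $\xi\phi\le\nu^2/a_1^2+2\nu/a_1$, contradicting the bound on $a_1$. Thus $T=\varnothing$. The assumptions force $\xi<1/2$, so (10) yields $\|\hat\beta-\beta\|\le\nu\sqrt{2/\phi}<a_1/2$. $\square$

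**Best subset selection.** Let $\mathrm{RSS}_j$ be the smallest residual sum of squares using $jS$ variables, so that $\mathrm{RSS}_1\le\nu^2$. Choose $1\le j\le\lfloor k/S\rfloor$ to minimize $\mathrm{RSS}_j-\mathrm{RSS}_{j+1}$. This difference is at most $2S\nu^2/k$.

Let $b$ attain $\mathrm{RSS}_j$, and let $b'$ be the least squares fit after adding $K$ to its model. Then $\|X(b-b')\|^2\le2S\nu^2/k$ and $\|X(b'-\beta)\|\le\nu$. Hence $(1-\xi)\phi\|b-\beta\|^2\le\nu^2$.

## Appendix B: Proofs of Claims 1 and 2

Changing the signs of columns, we may assume that the nonzero coefficients are positive. The following lemma is also used in Appendix C.

**Lemma 1.** *Let $u$ be a unit vector and $0<\tau<c$. Suppose that $\|(u-\tau\mathbf 1)_J\|^2\le1-g$ for all $|J|\le m$. Then every $x$ with at most $m$ nonzero entries satisfies*
$$\|x\|^2-\langle x,u\rangle^2+c^2(\mathbf 1^Tx)^2\ge(g-\tau^2/c^2)\|x\|^2 .$$

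*Proof.* Put $\theta=\tau^2/c^2$. The left-hand side is nonnegative, so we may assume $g\ge\theta$. Write $\langle x,u\rangle=\langle x,u-\tau\mathbf 1\rangle+\tau\mathbf 1^Tx$. By Cauchy–Schwarz,
$$\langle x,u\rangle^2\le\frac{1-g}{1-\theta}\|x\|^2+c^2(\mathbf 1^Tx)^2 .$$
Finally, $1-(1-g)/(1-\theta)\ge g-\theta$. $\square$

**Proof of Claim 1.** Let $s_1,\dots,s_S$ and $t_1,\dots,t_N$ be the unit vertices of two centered regular simplices. Take $c^2=m^{-1/2}$ and $c'>c$. The signal columns are $(c,\sqrt{1-c^2}\,s_j,0)$, and the noise columns are $(c',0,\sqrt{1-c'^2}\,t_j)$.

Put $u=\mathbf 1_K/\sqrt S$ and $\tau=\sqrt S/m$. Since $m\ge2S$, the norm in Lemma 1 is largest when $J\supset K$ and $|J|=m$. Its square is then $1-S/m$. The Gram matrix of the $s_j$ dominates $I-uu^T$, and that of any $m$ of the $t_j$ dominates $(1-m/N)I$. As $N\to\infty$ and $c'\downarrow c$, Lemma 1 therefore gives
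$$\liminf m\phi_m(X)\ge(1-m^{-1/2})^2S.$$
Fix $N$ and $c'$ so that the claimed bound holds and $S(1-c/c')<1$.

The null space of $X$ is spanned by the vector equal to $-1$ on $K$ and $cS/(c'N)$ elsewhere. From any vector with the correct signed support, a small move in this direction preserves the fit and reduces the $L_1$ norm. Starting from $\beta$, the norm decreases until the smallest coefficient reaches zero, and then increases. $\square$

**Proof of Claim 2.** Form $q=\lfloor S/2\rfloor$ pairs of coefficients $b_i\ge b_i'$, with $b_q'=\min_ib_i'$. A leftover coefficient receives a column orthogonal to all others. Let $N\ge9q$ be even, and let $u_i,e_i,g_{il}$, for $i\le q$ and $l\le N$, be orthonormal. The columns, in order, are
$$U_i=u_i,\qquad V_i=\frac{\sqrt{15}\,u_i+e_i}4,\qquad D_{il}=\frac{e_i+g_{il}}{\sqrt2},\qquad W=\frac{e_q+\sqrt8\,\omega}3,$$
where $\omega=(qN)^{-1/2}\sum_{i,l}(-1)^lg_{il}$. Give $U_i$ the coefficient $b_i$ and $V_i$ the coefficient $b_i'$.

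Take $m=qN/2$, and let $v$ have at most $m$ nonzero entries and $\|Xv\|=1$. At least half of the coefficients on the $D_{il}$ vanish. The $g$-coordinates of $Xv$ therefore show that $|v_W|\le3/2$, and then that $\|v_D\|\le4$.

The entries of $\omega$ sum to zero within each block $i$. So the $e$-coordinates give $\|v_V\|\le4(\sqrt N+3/2)$, and the $u$-coordinates give $\|v_U\|\le1+\|v_V\|$. For large $N$ we get $\|v\|^2\le33N$. Hence $m\phi_m(X)\ge q/66\ge S/200$.

Until $W$ is selected, the blocks evolve separately, each in the order $U_i,D_{i1},\dots,D_{iN},V_i$. To see this, note that after $U_i,D_{i1},\dots,D_{il}$ the residual in block $i$ is
$$\rho_i(e_i-g_{i1}-\dots-g_{il}),\qquad\rho_i=\frac{b_i'}{4(l+1)}.$$
Its inner product is $\rho_i/\sqrt2$ with each remaining $D$ column of the block, and $\rho_i/4$ with $V_i$.

While some $D$ column remains, let $\rho$ be the largest $\rho_i$ over blocks containing one. The choice of $b_q'$ gives $\rho_q\le\rho$. The inner product of the residual with $W$ is then at most $(1/3+\sqrt{q/N})\rho<\rho/\sqrt2$ in absolute value. So all the $D$ columns precede both $W$ and $V_q$.

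After that, $W$ has inner product $\rho_q/3>\rho_q/4$, so it precedes $V_q$. Once $W$ enters, $V_q$ lies in the span of the selected columns and is never chosen. $\square$

## Appendix C: Proof of Theorem 2

We encode a satisfying assignment as a hidden linear dependence among the columns. The encoding uses bivariate polynomials, as in Polishchuk and Spielman (1994), with vector values, as in Guruswami et al. (2024). The use of the Kővári–Sós–Turán theorem to compare rows with columns follows Chiesa, Manohar and Shinkar (2020).

We rely on two published facts.

**Fact 1.** Under rETH there are $\gamma>0$ and $\Delta$ for which the following problem has no bounded-error $O(2^{\gamma N})$ algorithm. Given a 3-CNF formula on $N$ variables, each appearing in at most $\Delta$ clauses, that has exactly one satisfying assignment, find the assignment.

This combines two results. Calabro et al. (2008) show that subexponential randomized algorithms for Unique 3-SAT yield such algorithms for 3-SAT. For any $\delta>0$, the sparsification lemma of Impagliazzo, Paturi and Zane (2001) writes a formula, in time $2^{\delta N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\delta N}$ formulas on the same variables with boundedly many occurrences of each. If the original formula has at most one solution, so does each of these.

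**Fact 2** [Kővári, Sós and Turán (1954)]. A bipartite graph with at most $m$ vertices on each side and no complete $s\times s$ subgraph has at most $2m^{2-1/s}+sm$ edges.

### C.1. Preliminary reductions

We first prove (a). Write $L=L_i$ and $Q=Q_i$. Our designs consist of a *hidden block*, which carries $a_1,\dots,a_i$, and $m$ orthonormal columns orthogonal to it, which carry the other coefficients.

Suppose that (a) fails. We claim that on every such instance we can find, with probability greater than $\xi$, a list of bounded length containing a signal variable of the hidden block. For a selector this is immediate.

For an estimator, suppose that $\|\hat\beta-\beta\|^2<(1-\xi)Q$, and put $\zeta=\frac\xi2\sqrt{Q/S}$. Some hidden signal variable has $|\hat\beta_j|>\zeta$, since otherwise the squared error is at least $Q-2\zeta L\ge(1-\xi)Q$. The hidden part of $\hat\beta$ has squared norm at most $4Q$. Its $\lceil16S/\xi^2\rceil$ largest entries therefore form the required list.

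If
$$\nu^2\ge(1+\xi/2)\phi Q, \tag{11}$$
no such list can be found, regardless of running time and of (6). Choose a rational $\theta$ with $\phi\le\theta^2\le\min(1,\nu^2/Q)$. By Lagrange's four-square theorem, there is a $w\in\mathbb Q^4$ with $\|w\|^2=1-\theta^2$. Use hidden columns $(\theta e_j,w)$ and hidden response $(0,Lw)$. These data form an instance for every placement of the $i$ coefficients. Under a uniformly random placement, a bounded list contains one of them with probability tending to zero as the block grows.

From now on, assume that (11) fails, and put $\eta=\nu^2/Q$ and $g=L^2/((m+S)Q)$. Masking gives $\xi\phi/2\le L^2/(mQ)\le S/m$. By (4), $\eta\le3\phi/2\le\xi/100$. Consequently
$$\eta+(1-\eta)g\ge(1-\xi/50)\Big(\eta+\frac{L^2}{mQ}\Big)\ge(1+\xi/2)\phi. \tag{12}$$

Set
$$t=\lceil\log_2m\rceil,\quad h=\lceil t^{1/4}\rceil,\quad r=ht,\quad D=4r,\quad R=104h .$$
Let $\mathbb F$ be a field of prime order $q\in[D^2,2D^2]$. These quantities do not depend on the formula. Terms $o(1)$ refer to $m\to\infty$ with $\phi,\xi,\kappa$ fixed, and are uniform in $a$, $\nu$ and the formula.

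### C.2. A polynomial encoding

Take a formula as in Fact 1. Assign each clause to a random row, and each variable to a random column, of an $r\times r$ grid. Store each occurrence of a variable as a separate unknown in the corresponding cell. By Chebyshev's inequality, with probability tending to one as $N\to\infty$, each cell has at most $\ell=\lceil2\Delta N/r^2\rceil$ unknowns. Pad each cell to exactly $\ell$.

Impose the following equations over $\mathbb F$. Within a row, each genuine unknown $w$ satisfies $w^2=w$, each padding unknown is zero, and each clause is satisfied. Within a column, copies of the same variable are equal. All these equations have degree at most three. Write them as $E_j=0$ for row $j$ and $E_j'=0$ for column $j$, where $E_j,E_j':\mathbb F^{r\ell}\to\mathbb F^{2r\ell}$. The system has a unique solution, which gives the satisfying assignment.

Consider polynomials $P(x,y)=(W,U,V)$ with values in $\mathbb F^\ell\times\mathbb F^{2\ell}\times\mathbb F^{2\ell}$. The degrees of $W$, $U$ and $V$ in $(x,y)$ must be less than $(r,r)$, $(3r,r)$ and $(r,3r)$, respectively. Let $\Lambda_1,\dots,\Lambda_r$ be the Lagrange basis for the points $1,\dots,r$. The *row test* at $x$ is
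$$\sum_{j=1}^r\Lambda_j(x)\,E_j\big(W(x,1),\dots,W(x,r)\big)=\prod_{j=1}^r(x-j)\cdot\big(U(x,1),\dots,U(x,r)\big). \tag{13}$$
The *column test* at $y$ is defined symmetrically, using $E_j'$ and $V$.

Exactly one polynomial $P^*$ passes all the tests. Indeed, the tests at $1,\dots,r$ force $W$ to interpolate the unique solution. The left-hand side of (13) is then divisible by $\prod(x-j)$, with a quotient of degree less than $3r$. This determines $U$, and $V$ is determined in the same way.

A *row section* at $x$ is a polynomial in $y$ that obeys the degree bounds for $P(x,\cdot)$ and passes the row test at $x$. Column sections are defined symmetrically.

**Lemma 2.** *Consider a collection of row sections at $D$ or more distinct points, and a collection of column sections at $D$ or more distinct points. Suppose that $f(y)=f'(x)$ whenever $f$ is one of the row sections at $x$ and $f'$ is one of the column sections at $y$. Then all of them are restrictions of $P^*$.*

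*Proof.* For each component, interpolate in $y$ through as many column sections, at distinct points, as its degree bound requires. The resulting $P$ obeys all the degree bounds. It agrees with each row section at enough points to equal it, and hence it also equals each column section. Both sides of (13) have degree less than $D$, so (13) holds identically. The same is true of the column test. Thus $P=P^*$. $\square$

### C.3. Bundles of evaluation points

A *bundle* is an element of $\mathbb F^t$. Two polynomials *collide* on a bundle if they agree at all of its points.

**Lemma 3.** *For large $m$, there is a list of $m^2$ bundles with the following property. For any $2\le j\le m$ distinct vector-valued univariate polynomials of degree less than $D$, fewer than $52hj\log_2j$ of the bundles carry a collision between two of them.*

*Proof.* Put $c=\lceil2\log_2j\rceil\le3\log_2j$. A random linear map of the values into $\mathbb F^c$ annihilates a given nonzero polynomial with probability at most $q^{-c}\le j^{-2}$. So some such map keeps the $j$ polynomials distinct, and it preserves collisions. It therefore suffices to consider $\mathbb F^c$-valued families, of which there are at most $q^{jcD}\le q^{12htj\log_2j}$.

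Choose the bundles independently and uniformly. A given family has a collision on a given bundle with probability at most $j^2(D/q)^t\le m^2q^{-t/2}$. Once $q\ge2^{16}$, the probability of collisions on $e$ or more bundles is at most $(m^4q^{-t/2})^e\le q^{-te/4}$. Taking $e=\lceil52hj\log_2j\rceil$, the total failure probability is at most $\sum_{j\ge2}q^{-htj\log_2j}<1$. $\square$

In particular, two distinct polynomials collide on fewer than $R$ bundles. Also, any $R$ bundles contain at least $D$ distinct points. Otherwise a nonzero polynomial of degree less than $D$ would collide with zero on all of them.

### C.4. A hidden linear dependence

Call $1,\dots,i$ *sites*, and give site $u$ the weight $\alpha_u=a_u\sqrt{2/Q}$. By (6), $\alpha_u^2\le2\kappa/m$. We can therefore divide the sites into row sites and column sites so that each class has $\sum\alpha_u^2=1+O(1/m)$. Assign to each site its own bundle from Lemma 3.

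A *label* at a row site is a list of $t$ row sections, one at each point of its bundle. We regard it as a single vector-valued polynomial. Labels at column sites are defined symmetrically. The *true label* at a site consists of the restrictions of $P^*$.

Let $u$ be a row site and $v$ a column site. A label at either site assigns values to the $t\times t$ product of their two bundles. Call this array its *trace* at $(u,v)$. Using orthonormal vectors indexed by $(u,v,\text{trace})$, define one vector per label:
$$z=\sum_v\alpha_v\,e_{(u,v,\text{trace})}\ \text{ at row site }u,\qquad z=-\sum_u\alpha_u\,e_{(u,v,\text{trace})}\ \text{ at column site }v.$$
Let $Z$ have these vectors as columns. Let $\bar a$ be the unit vector with entry $a_u/\sqrt Q$ at the true label of each site $u$, and zero elsewhere. True labels have matching traces, so $Z\bar a=0$.

**Lemma 4.** *Every $x$ with at most $m$ nonzero entries satisfies*
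$$\|Zx\|^2\ge(1-o(1))\|x\|^2-\langle x,\bar a\rangle^2 .$$

*Proof.* Let $J$ be the support of $x$. Two labels at the same site share fewer than $R$ coordinates. A row label and a column label share at most one. Other pairs share none.

Call a coordinate *crowded* if more than $R^2$ labels in $J$ use it. By the preceding counts, each label in $J$ uses at most $m/R$ crowded coordinates. Delete all crowded coordinates, and let $G$ be the resulting Gram matrix on $J$. Then $\|Zx\|^2\ge x^TGx$.

The diagonal entries of $G$ are $1+O(1/R)$. The entry for the true labels at a row site $u$ and a column site $v$ is $-\alpha_u\alpha_v$, unless their shared coordinate was deleted. Restoring these deleted entries changes $G$ by a symmetric matrix with absolute row sums $O(1/R)$. Every other entry is $O(R/m)$. We now count the nonzero ones.

*Labels at the same site.* Suppose that site $u$ has $n_u$ labels in $J$. For each site $v$ of the opposite class, let $c_v$ be the number of these labels whose trace there equals that of another. Among them are at least $c_v/3$ disjoint colliding pairs.

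Keep each label independently with probability $m^{-1/2}$. A collision at $v$ survives with probability at least $1-(1-1/m)^{c_v/3}\ge c_v/(6m)$. By Lemma 3, the expected number of sites with a surviving collision is at most $52ht\,n_um^{-1/2}$. Hence $\sum_vc_v\le3Rt\,n_u\sqrt m$. An undeleted coordinate is used by at most $R^2$ labels. Summing over $u$ gives at most $3R^3t\,m^{3/2}$ nonzero entries.

*A row label and a column label, not both true.* Join two such labels if they share an undeleted coordinate. A label has at most $R^2$ neighbors at any one site. A complete $R^3\times R^3$ subgraph would therefore involve at least $R$ sites, and so at least $D$ points, on each side. By Lemma 2 all its labels would be true, which is impossible. By Fact 2, there are at most $2m^{2-1/R^3}+R^3m$ edges.

The entries in these two groups thus have squared Frobenius norm
$$O\big(R^5t\,m^{-1/2}+R^2m^{-1/R^3}\big)=o(1),$$
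because $R$ has order $(\log m)^{1/4}$. Let $s_1$ and $s_2$ be the sums of $\alpha_ux_u$ over the true row labels and the true column labels, respectively. We have shown that
$$x^TGx\ge(1-o(1))\|x\|^2-2s_1s_2 .$$
Finally, $2s_1s_2\le(s_1+s_2)^2/2=\langle x,\bar a\rangle^2$. $\square$

### C.5. The regression instance

The hidden block has one column for each label $j$:
$$X_j=(c,\ \rho z_j,\ \theta e_j,\ w_j).$$
Choose $c$, $\theta$ and $\rho\sqrt{2/Q}$ to be rational, so that the first three parts have total squared norm at most one and
$$c^2\asymp m^{-1/2},\qquad\eta-o(1)\le\theta^2\le\eta,\qquad1-\eta-o(1)\le\rho^2\le1 .$$
By the four-square theorem, choose $w_j\in\mathbb Q^4$ to make $\|X_j\|=1$. We take $w_j$ to depend only on the site $u$ of the label, and write it as $w_u$.

The hidden part of the response is
$$\Big(cL,\ 0,\ 0,\ \sum_ua_uw_u\Big).$$
Both the design and the response can be computed without knowing $P^*$. Let $\beta$ place $a_u$ on the true label at site $u$. Since $Z\bar a=0$, we have $\|Y-X\beta\|^2=\theta^2Q\le\nu^2$.

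To check the sparse eigenvalue, put $\tau=L/((m+S)\sqrt Q)$, so that $\tau^2\le1/m$. For $|J|\le m$,
$$\|(\bar a-\tau\mathbf 1)_J\|^2\le1-2\tau L/\sqrt Q+(m+S)\tau^2=1-g .$$
For $x$ supported on at most $m$ hidden columns, Lemmas 1 and 4 give
$$\|Xx\|^2\ge\theta^2\|x\|^2+\rho^2\big\{\|Zx\|^2+c^2(\mathbf 1^Tx)^2\big\}\ge\big\{\eta+(1-\eta)g-o(1)\big\}\|x\|^2 .$$
By (12), $\phi_m(X)\ge\phi$ for large $m$. Thus $(X,Y,\beta)$ is an instance.

### C.6. Recovering the assignment

Build $2R$ such instances from the same grid, using disjoint sets of bundles. This is possible because $2Ri\le m^2$ for large $m$. Run the assumed method independently on each. With probability at least $\xi^{2R}$, every resulting list contains a true label.

In that event, at least $R$ of these true labels belong to the same class. They give restrictions of $P^*$ at $D$ or more distinct points, so they determine $P^*$ by interpolation. Try every choice of one label per list, and check each resulting assignment against the formula. The number of choices does not depend on $N$. Neither does the number of repetitions needed to reach success probability $2/3$.

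For large $N$, each site has at most $q^{5\ell Dt}\le q^{60\Delta N/h}$ candidate labels, and they can be enumerated. The bundles and the rational constants do not depend on the formula. The total time is therefore at most a constant times
$$2^{O(C\Delta N\log q/h)}\,\mathrm{poly}(N).$$
Since $\log q/h\to0$ as $m\to\infty$, this contradicts Fact 1 for all sufficiently large $m$. Part (a) follows.

For part (b), let $i\ge1$ be the smallest positive index masked at level $\psi=(1+\xi)\phi$. If $i=1$, then $\nu^2\ge(\psi-1/m)Q_1$. So (11) holds for large $m$, and that case did not use (6).

If $i>1$, then $i-1$ is not masked. Subtracting the two inequalities gives $\psi a_i^2<2a_iL_i/m$. Therefore
$$a_i^2\le\frac{4L_i^2}{\phi^2m^2}\le\frac4{\phi^2}\cdot\frac{Q_i}m,$$
and part (a) applies with $\kappa=4/\phi^2$. $\square$
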